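# A Short Proof of the Guarantee for Rare Class Discovery by ALICE

Claude

*Autonomous unpublished manuscript*

**Abstract**

In rare class discovery, a learner must find examples of small classes hidden inside a large one while requesting few labels. He and Carbonell's main theorem says that their method ALICE needs at most $\lceil 2\alpha/r_{i2}\rceil$ rounds to query an example that is rare with probability at least $1/3$, the probability being computed over a ball that contains the query. We give a short proof under the same hypotheses and constants. It rests on one comparison of scores and shows that the first round already suffices. Our ball is centered at the query, whereas theirs is centered at a rare class. Some change is unavoidable: with their balls, we prove the claim for one rare class and disprove it for two.

## 1 Introduction

A classifier cannot be trained on a class until some example of that class has been found. When the class is small and overlaps the majority, as in fraud or intrusion detection, random sampling finds it only after many wasted labels.

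Several methods address this problem. In (Pelleg & Moore 2004), queries are chosen with the help of a fitted mixture model. In (He & Carbonell 2007), they are chosen where nearest-neighbor counts change sharply. The method ALICE of (He & Carbonell 2008) applies this rule to several rare classes, and (He 2012) is a book-length treatment of the area. The related task of retrieving all positive examples is analyzed in (Jiang & Rostamizadeh 2021).

We know of only one argument for the guarantee on ALICE, that of He and Carbonell. It divides the examples into those near to and far from the rare classes, and waits until the neighborhood of a rare example has grown to reach a far one. It then bounds the majority mass by integrating an extremal cone.

In this paper, we keep their basic idea that a smooth majority nearly cancels in a difference of counts. We apply it to two examples *of the rare class itself*, one deep inside its support and one near the boundary. This pair is visible in the first round, so the growing neighborhood and the near/far division are not needed. A one-line average replaces the cone. The only outside results used are the inequalities of Hoeffding and of Vapnik and Chervonenkis.

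The original statement does not say what its probability $1/3$ is conditioned on. The original proof conditions on the doubled support of a rare class, and claims that the query falls there. That claim is false in general, so the theorem cannot be proved in that reading. We condition on the ball that ALICE itself draws around the query, and then the theorem holds with no added hypothesis.

Section 2 recalls the method, proves the theorem, and recovers the original reading for one rare class. Section 3 gives the counterexample, and Section 4 concludes. The proof of the theorem lies entirely in Section 2.3.

## 2 Class Exploration Method

### 2.1 Notation

The examples $S=\{x_1,\dots,x_n\}\subset\mathbb R^d$ and their hidden labels are independent copies of a pair $(X,Y)$. Class $j\in\{1,\dots,m\}$ has prior $p_j$ and density $f_j$. Class 1 is the majority and the others are rare.

Let $B(x,r)$ be the closed ball with center $x$ and radius $r$, and let $V(r)$ be its volume. Put $P_j(D)=\Pr[X\in D,\,Y=j]$ and $P=\sum_jP_j$, and let $\hat P_j$ and $\hat P$ be the corresponding sample frequencies. The probability that a point of $D$ comes from a rare class is
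$$\pi(D)=\Pr[Y\ne1\mid X\in D]=1-P_1(D)/P(D).$$

### 2.2 Method

For each rare class $i$, ALICE lets $r_i'$ be the least distance from an example to its $\lceil np_i\rceil$-th nearest neighbor. It will not matter whether an example counts as its own neighbor. The count of $x$ is $n^i(x)=|S\cap B(x,r_i')|$.

ALICE then runs iterations $i=2,\dots,m$, skipping iteration $i$ if an example of class $i$ has already been queried. An iteration consists of rounds $t=2,\dots,n$. Round $t$ queries the unqueried example $x$ with the largest score
$$\max\{\,n^i(x)-n^i(x') : x'\in S,\ \|x-x'\|\le t r_i'\,\},$$
and the iteration ends if the label is $i$.

### 2.3 Justification

The assumptions and the four conditions below are those of (He & Carbonell 2008), with a misprinted index in condition 1 corrected.

**Assumptions.** For each rare class $i$:

1. $f_i$ is uniform on $B_i=B(b_i,r_i)$. We write $h_i=p_i/V(r_i)$.
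2. There are constants $c_{i1},c_{i2}>0$ with $p_1f_1\ge c_{i1}h_i$ on $B_i$ and $p_1f_1\le c_{i2}h_i$ everywhere.

Let $B_i^2=B(b_i,2r_i)$ and $r_{i2}=r_i/(1+c_{i2})^{1/d}$. Let $OV_i$ be the volume that $B_i$ shares with a ball of radius $r_{i2}/2$ centered on its boundary. For $0<\delta<1$, put $L=\log\frac{3m-3}{\delta}$.

**Theorem.** Suppose that, for every rare class $i$:

1. Some example in $B_i$ is within distance $\alpha$ of an example outside $B_i^2$.
2. Examples in $B_i$ are more than $\alpha$ away from examples in $B_{i'}$, for every rare $i'\ne i$.
3. $|f_1(x)-f_1(x')|\le\beta\|x-x'\|/\alpha$ for all $x,x'$, where $\beta\le \dfrac{p_i^2\,OV_i}{2^{d+1}V(r_i)^2}$.
4. $n\ge L\max\left\{\dfrac1{2c_{i1}^2p_i^2},\ \dfrac1{2(1-2^{-d})^2p_i^2},\ \dfrac1{p_1^4\beta^4V(r_{i2}/2)^4}\right\}$.

Then, with probability at least $1-\delta$, every iteration $i$ that is run queries an example $x$ with
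$$\pi(B(x,r_i'))\ge\tfrac13$$
within $\lceil 2\alpha/r_{i2}\rceil$ rounds. In fact, its first query has this property.

Conditions 1 and 2 concern the sample. The precise meaning is therefore that, outside an event of probability at most $\delta$, they imply the conclusion.

**Proof.** The ball $B_i$ lies on one side of each of its tangent planes, so $OV_i\le\frac12V(r_i/2)$. Condition 3 then gives
$$\beta\le p_ih_i/4^{d+1}.\tag{1}$$
Put $V_0=\min_{i\ge2}V(r_i)$ and $\epsilon=8^{-d}p_1\beta V_0$. We need two lemmas. The first is routine; uniform convergence over balls is a standard tool in nearest-neighbor analysis, as in (Chaudhuri & Dasgupta 2010).

**Lemma 1.** With probability at least $1-\delta$:

(a) every $B_i$ contains more than $np_i+1$ examples;

(b) $|\hat P(D)-P(D)|\le\epsilon$ and $|\hat P_j(D)-P_j(D)|\le\epsilon$ for all balls $D$ and classes $j$.

**Proof.** Let $A=1/(4^d\epsilon)=2^d/(p_1\beta V_0)$. Since $p_1p_i\le\frac14$ and $h_iV_0\le1$, (1) gives $A\ge16\cdot8^d$. By condition 4, $n=\lambda A^4$ with $\lambda\ge L>1$.

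By assumption 2 and condition 4, $P(B_i)\ge p_i+\sqrt{L/(2n)}$. A frequency falls at least $s$ below its mean with probability at most $e^{-2ns^2}$ (Hoeffding 1963). Taking $s=\sqrt{L/(2n)}-1/n$, we see that (a) fails with probability at most
$$(m-1)e^{-L+\sqrt{8L/n}}\le2\delta/3.$$

Balls have VC dimension $d+1$ (Dudley 1979). So if $n\epsilon^2\ge2$, each of the $m+1\le3m-3$ uniform bounds in (b) fails with probability at most $4(2n+1)^{d+1}e^{-n\epsilon^2/8}$ (Vapnik & Chervonenkis 1971). Using $16^d\le(A/16)^{4/3}$, $d+1\le\frac12\log A$ and $\log(2n+1)\le5\lambda\log A$, we get
$$\frac{n\epsilon^2}8\ge5\lambda A^{2/3}\ge4\lambda\log^2A\ge L+\log12+(d+1)\log(2n+1).$$
Hence (b) fails with probability at most $\delta/3$. ■

The second lemma uses the classical reflection argument of two-point symmetrization. Its first assertion is a special case of (Anderson 1955).

**Lemma 2.** Let $g(s)$ be the volume shared by balls of radii $r$ and $\rho$ whose centers are at distance $s$. Then $g$ is nonincreasing, and $g(s)-g(s')\ge V(\frac{s'-s}2)$ whenever $|r-\rho|\le s<s'\le r$.

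**Proof.** Take $0\le s<s'$ and a unit vector $e$. Let $B=B(0,r)$, $C=B(se,\rho)$ and $C'=B(s'e,\rho)$. The reflection that swaps $C$ and $C'$ moves the points of $C'\setminus C$ closer to the origin. It therefore maps $B\cap(C'\setminus C)$ into $B\cap(C\setminus C')$, so $g(s')\le g(s)$.

If $|r-\rho|\le s<s'\le r$, the open ball with diameter from $(s-\rho)e$ to $(s'-\rho)e$ lies in $B\cap(C\setminus C')$. The map misses this ball, because its mirror image has diameter from $(s+\rho)e$ to $(s'+\rho)e$ and lies outside $B$. ■

The rest of the proof is deterministic. Assume (a), (b) and conditions 1 and 2, and fix an iteration $i$ that is run. Drop the subscript from $b_i,r_i,h_i$, and put
$$\rho=r_i',\qquad \eta=\rho/32,\qquad \kappa=hV(\rho/4),\qquad D_x=B(x,\rho).$$
Condition 1 implies $\alpha>r$. We show that the ball $D_x$ of the first query has majority mass at most $2\kappa$ and rare mass at least $\kappa$.

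*Step 1: the majority is thin everywhere.* The average of $f_1$ over $B(x,R)$ is at most $1/V(R)$. Taking $R=4r/p_i$ and using (1),
$$f_1(x)\le\frac1{V(R)}+\frac{\beta R}\alpha\le2\cdot4^{-d}h,\qquad\text{so}\qquad P_1(D_x)\le2\kappa\quad\text{for all }x.\tag{2}$$

*Step 2: class $i$ fills its support at scale $\eta$.* Every class density is now at most $1/V_0$, and some ball of radius $\rho$ holds at least $np_i$ examples. Hence $V(\rho)\ge(p_i-\epsilon)V_0$. By (1), $\epsilon\le\frac14\,32^{-d}p_ihV_0\le p_i/128$. Together these give
$$hV(\eta)\ge\tfrac{15}4\epsilon,\qquad\kappa=8^dhV(\eta)\ge30\epsilon.\tag{3}$$
By (b), *every ball of radius $\eta$ inside $B_i$ contains an example of class $i$.*

The ball $B(b,\eta)$ either lies in $B_i$ or contains it, so it holds an example. The ball of radius $r+\eta$ around that example covers $B_i$. By (a), $\rho\le r+\eta$, that is, $31\eta\le r$.

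*Step 3: two nearby examples have very different rare mass.* Fix a unit vector $e$. By Step 2, there are examples of class $i$
$$u\in B(b+(r-31\eta)e,\ \eta),\qquad v\in B(b+(r-4\eta)e,\ \eta).$$
They satisfy $\|u-v\|\le\rho$, and Lemma 2 gives
$$P_i(D_u)-P_i(D_v)\ge h\,[g(r-30\eta)-g(r-5\eta)]\ge hV(12\eta)\ge\tfrac32\kappa.\tag{4}$$

No example $z$ of another rare class lies in $D_v$. Otherwise $\|z-b\|\le r-3\eta+\rho\le2(r-\eta)$, so the ball of radius $\eta$ around the midpoint of $b$ and $z$ would lie in $B_i$. That ball would contain an example within distance $r<\alpha$ of $z$, contrary to condition 2.

*Step 4: compare scores.* By condition 3, (1) and $p_1p_i\le\frac14$, all points $z,z'$ satisfy
$$|P_1(D_z)-P_1(D_{z'})|\le p_1\beta V(\rho)\frac{\|z-z'\|}\alpha\le\frac{\kappa\,\|z-z'\|}{16\,\alpha}.\tag{5}$$
This is at most $\kappa/6$ when $\|z-z'\|\le2\rho$.

Let $x$ be the first query, and let $x'$ attain the maximum in its score. Class $i$ is undiscovered, so $u$ is unqueried and scores no more than $x$. Thus
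$$\hat P(D_x)-\hat P(D_{x'})\ge\hat P(D_u)-\hat P(D_v).$$
Let $M=P(D_x)-P_1(D_x)$ be the rare mass of $D_x$. By (b) and (5), the left side is at most $M+\kappa/6+2\epsilon$. Since $\hat P(D_v)=\hat P_1(D_v)+\hat P_i(D_v)$, the right side is at least $\frac32\kappa-\kappa/6-3\epsilon$, by (b), (4) and (5). With (3), this gives
$$M\ge\tfrac32\kappa-\tfrac13\kappa-5\epsilon\ge\kappa.$$
By (2), $\pi(D_x)\ge\kappa/(\kappa+2\kappa)=\frac13$. ■

### 2.4 Interpretational Issues

We now relate the theorem to balls centered at the rare classes. Step 1 applies to every rare class $j$, so $f_1\le2\cdot4^{-d}h_j$. Hence
$$\pi(B_j^2)\ge\tfrac12,\qquad\pi(B(b_j,4r_j))\ge\tfrac13.$$
Since $M>0$, the first query lies within distance $r_i'\le\frac{32}{31}r_i$ of some $B_j$. This has two consequences.

- If $r_i'\le r_j$ for all $j$, the query lies in some $B_j^2$, which is the conclusion of the original proof. That proof uses this inequality tacitly when it treats counts outside all the $B_j^2$ as free of rare examples.
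- If $r_i\le2r_j$ for all $j$, the query lies in one of the fixed balls $B(b_j,4r_j)$.

With one rare class, the original conclusion needs no proviso, and it even holds pointwise.

**Proposition.** Let $m=2$. Under the hypotheses of the theorem, with probability at least $1-\delta$, one of the first $T=\lceil2\alpha/r_{22}\rceil$ queries lies in $B_2$. On $B_2$ we have $\Pr[Y=2\mid X=x]\ge\frac23$.

**Proof.** The last claim follows from (2). For the first, keep the setting of Steps 1–4. Now let $u$ be an example in $B(b,\eta)$, and let $w\notin B_2^2$ be the example given by condition 1. Put $t=\lceil(\alpha+r+\eta)/\rho\rceil\ge2$. Then $\|u-w\|\le t\rho\le\frac{16}5\alpha$.

The density of $X$ is at most $(1+c_{22})h$, and by (2) it is also at most $\frac32h$. As in Step 2, these bounds give $\rho\ge\frac{127}{128}r_{22}$ and $\rho\ge r/2$. Hence
$$(T+1)\rho\ge\tfrac{127}{64}\alpha+\rho\ge\alpha+r+\eta,$$
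so round $t$ is among the first $T$ rounds.

Suppose that no earlier query lies in $B_2$. Since $B_2$ holds at least two examples, round $t$ takes place, and its query $x$ scores at least as much as $u$. By (b) and (5),
$$P_2(D_u)-P_2(D_x)\le P_2(D_w)+\tfrac25\kappa+4\epsilon.$$
By the parallelogram law, every $z\in B_2\cap D_w$ satisfies
$$\|z-\tfrac{b+w}2\|^2\le\tfrac12(\rho^2-r^2)\le(6\eta)^2.$$
So $P_2(D_w)\le\frac34\kappa$, and therefore $P_2(D_u)-P_2(D_x)<\frac32\kappa$. Since $\|u-b\|\le r-30\eta$, the estimate in (4) forces $\|x-b\|<r-5\eta$. ■

## 3 A Synthetic Counterexample

With two rare classes, ALICE can spend a number of queries proportional to $n$ on points that lie outside every $B_j^2$ and have $\Pr[Y\ne1\mid X=x]=0$.

### 3.1 The distribution

Take $d=1$, $m=3$, $\alpha=2$ and $c_{22}=c_{32}=1$. Fix $0<p\le0.01$, and let $0<q\le p/4$.

- Class 2 has prior $p$ and support $B_2=[9,11]$.
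- Class 3 has prior $p-q$ and support $B_3=[-0.01,0.01]$.
- The function $p_1f_1$ is the sum of two symmetric triangular bumps. The narrow one has mass $q$ and support $J=[0.99,1.01]$. The wide one has mass $1-2p$, center $0$ and height $q/20$, so it is positive on $[-20,20]$.

As $q\to0$, the supremum and the Lipschitz constant of $f_1$ tend to zero, while the bounds required of them do not. Fix $q$ so small that assumption 2 and condition 3 hold, and let $n\to\infty$. Condition 2 always holds, and almost surely conditions 1 and 4 hold for all large $n$. Also, almost surely, $\hat P-P=o(1)$ uniformly over intervals. The round bound for iteration 2 is $\lceil2\alpha/r_{22}\rceil=8$.

### 3.2 The queries

Let $\rho=r_2'$, $D_x=B(x,\rho)$ and $I=[0.47,0.53]$. The interval $[-0.01,1.01]$ has mass greater than $p$, so eventually $\rho\le0.52$. If $D_x$ misses $B_3$ or misses $J$, then
$$P(D_x)\le\max\{0.52p,\ p-q,\ q\}+q/5=p-\tfrac45q.$$
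This applies to every $x\notin I$. In every round, such examples therefore score at most $n(p-\frac45q+o(1))$.

The example $x^*$ that defines $\rho$ has $P(D_{x^*})\ge p-o(1)$. So $D_{x^*}$ meets both $B_3$ and $J$, which gives $x^*\in I$ and $\rho\ge0.49$. The interval $[x^*-3\rho,x^*+\rho]$ has mass at most $p+q/5$, and hence $P(D_{x^*-2\rho})\le q/5+o(1)$.

The density is bounded, so there is a constant $\xi\in(0,0.1)$ such that moving $x$ by at most $\xi$ changes $P(D_x)$ by at most $q/10$. For some constant $c>0$, each of the intervals $[x^*-\xi,x^*]$ and $[x^*-2\rho,x^*-2\rho+\xi]$ eventually holds at least $cn$ examples. Points of the first are within $2\rho$ of points of the second. So every example in the first scores at least $n(p-\frac25q-o(1))$ in every round.

It follows that the first $\lfloor cn\rfloor$ queries all lie in $I$. This interval is disjoint from $B_2^2$ and $B_3^2$ and contains only majority examples.

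## 4 Conclusion

We have derived the guarantee for ALICE, with its original hypotheses and constants, from one comparison in the first round. The probability $1/3$ is taken over the ball in which ALICE counts the neighbors of the query. With one rare class, the guarantee also holds at the queried point itself, within the original number of rounds. With two rare classes, it can fail both at the queried point and for the doubled supports. It would be useful to find natural conditions on the radii and priors under which the pointwise guarantee extends to several rare classes.
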